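# Shortest semigraphoid inferences of complete independence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Matúš showed that all elementary conditional independence statements over $n$ elements follow from about $\frac{n^2}{4}\log_2 n$ of them in $n$ steps of semigraphoid inference. We prove that the least possible number of steps from $m$ statements is $n-(2+o(1))\sqrt{n\ln(m/n^{3/2})}$ whenever $4n^2\leqslant m\leqslant e^{o(n)}$. For $\tau n$ steps, $0\leqslant\tau\leqslant1$, the least number of statements is $\big(2^{1+\tau}\tau^\tau/(1+\tau)^{1+\tau}+o(1)\big)^n$. Both results extend to graphoids and their duals. For $t$ steps of global inference the least number is $2^{n/2^t}$ up to a polynomial factor. The largest possible acceleration by global inference is exactly $n-2$. Among inferences of length at least $2^{(1-\alpha)n}$, with $0<\alpha<1$ fixed, it lies between $(\alpha-o(1))n$ and $(2\alpha+o(1))n$.

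## 1. Introduction

Let $\widehat n=\{1,\dots,n\}$, $n\geqslant3$, and let $\mathcal R(\widehat n)$ consist of the *couples* $(ij|K)$ with $ij$ a two-element subset of $\widehat n$ and $K\subseteq\widehat n-ij$. One step of (local) semigraphoid inference enlarges a set of couples by all conclusions of the rule

$$(ij|kL),\ (ik|L)\ \vdash\ (ik|jL),\ (ij|L)\tag{1}$$

whose premises it contains. The outcome of $t$ steps from $\mathcal L$ is written $\mathcal L^{(t)}$. Sets that a step leaves unchanged are *semigraphoids*. The *length* $s_{\mathcal L}$ is the first $t$ for which $\mathcal L^{(t)}$ is a semigraphoid.

Matúš [8] constructed sets with $s_{\mathcal L}=2^{n-2}-1$, and he gave two estimates of how fast inference can be. For $n$ a power of two, complete independence $\mathcal R(\widehat n)$ can be inferred from $\frac{n^2}{4}\log_2n$ couples in $n$ steps. Further, the length $s^\star_{\mathcal L}$ of global inference, recalled in Section 6, satisfies $s_{\mathcal L}\leqslant n\,s^\star_{\mathcal L}$.

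This note determines how far these estimates can be improved. Put

$$g(n,t)=\min\{|\mathcal L|\,;\ \mathcal L^{(t)}=\mathcal R(\widehat n)\},\qquad \ell(n,m)=\min\{t\,;\ g(n,t)\leqslant m\}.$$

We know of no study of these functions beyond the estimate in [8]. The lower bounds come from a game, introduced in Section 2, that ties inference to asymmetric covering codes. The main result, in Section 4, gives $n-\ell(n,m)$ asymptotically for $4n^2\leqslant m\leqslant e^{o(n)}$. With Matúš's number of couples the optimal length is

$$n-(1+o(1))\sqrt{2n\ln n}\,.$$

The exponential growth rate of $g(n,t)$ is found in Section 5, and its global counterpart in Section 6. Section 7 sharpens the comparison of the two inferences, and Section 8 treats graphoids.

Notation follows [8]. Juxtaposition means union and binds more strongly than set difference, and an element also stands for its singleton. The family of all sets between $X$ and $Y$ is $[X,Y]$. The *dual* of $(ij|K)$ is $(ij|\widehat n-ijK)$. Taking duals commutes with the inference step.

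## 2. A game on words

Write $(ij|K)$ as a word of length $n$ with stars at $i$ and $j$, the digit 1 on $K$, and the digit 0 elsewhere. This is the usual identification of couples with square faces of a cube, cf. [4].

In one round of the game, Prover points to a star and a digit of the current word. Opponent then either *flips* the digit or *exchanges* it with that star. The two possible outcomes are the premises of an instance of (1) that has the current word among its conclusions, and every such instance arises in this way. By induction on $t$, a couple lies in $\mathcal L^{(t)}$ if and only if Prover, starting there, can force a visit to $\mathcal L$ within $t$ rounds.

Opponent may always flip, which keeps the stars in place. Hence a set generating $\mathcal R(\widehat n)$ contains a couple for every pair $ij$. If it contains only one couple for some pair, the dual of that couple needs at least $n-2$ steps. A better strategy gives more.

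**Lemma 1.** *If $\mathcal L^{(t)}=\mathcal R(\widehat n)$, then for every $S\subseteq\widehat n$ with $|S|\geqslant2$ there is $(ij|K)\in\mathcal L$ such that*

$$ij\subseteq S\subseteq ijK\qquad\text{and}\qquad|ijK|\leqslant|S|+t\,.$$

To see this, start at a couple with $ijK=S$. Opponent flips when the chosen digit is outside $S$, and exchanges when it is inside $S$. Both stars then stay in $S$, and all other letters in $S$ stay equal to 1. Each round creates at most one new 1 outside $S$. So the couple of $\mathcal L$ that Prover reaches is as required.

An *asymmetric covering code* of radius $\rho$ is a family of subsets of a finite set such that every subset can be enlarged to a member by adding at most $\rho$ elements. These codes were introduced by Cooper, Ellis and Kahng [5]. Apart from the sets $S$ with fewer than two elements, Lemma 1 says that the sets $ijK$ form such a code, with an extra condition on the position of $ij$.

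## 3. Inference from a vine

The *vine* of a linear order on $\widehat n$ consists of the $\binom n2$ couples $(ij|P)$ in which $i$ precedes $j$ and $P$ is the set of all predecessors of $i$. It is the canonical vine of dependence modelling, cf. [3]. With positions arranged in the given order, its words are $1\cdots1\ast0\cdots0\ast0\cdots0$.

**Lemma 2.** *Every couple $(ij|K)$ is inferred from the vine within $n$ steps. It is also inferred within $4+\max_P|S\bigtriangleup P|$ steps, where $S=ijK$ and $P$ runs over the initial segments that do not contain the last element of $S$.*

We give a strategy for Prover. If the last nonzero letter is a star, call it *frozen*. Let $a$ be the first position not carrying 1. Let $b$ be the last position carrying 1 or an unfrozen star. Then $a\leqslant b$, and if $a=b$ the word belongs to the vine.

If $a<b$, the letters at $(a,b)$ cannot both be stars, since the second would be frozen. Two cases remain.

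* The letters are $(\ast,1)$ or $(0,\ast)$. Prover points to these two positions, and the letters there become $(1,\ast)$ or $(\ast,0)$.
* The letters are $(0,1)$. Prover points to $a$ and an unfrozen star. Either 1 is written at $a$, or the star moves to $a$. In the latter event the round is called *idle*.

Only positions from $a$ to $b$ change, and this interval never grows. In particular a frozen star stays frozen. After an idle round, one end of the interval carries an unfrozen star, and this persists unless that star freezes. Freezing happens at most once, so there are at most two idle rounds.

Every other round *settles* a position: it writes 1 at $a$ or 0 at $b$, and the position leaves the interval for good. The two final stars occupy unsettled positions. Thus the play ends within $(n-2)+2$ rounds.

Let $P$ be the conditioning set of the final couple. It is an initial segment that omits the last element of $S$. An original 0 is first touched as the left end of the interval. It remains the left end while it carries a star, so it can only be settled to 1. Likewise an original 1 can only be settled to 0. Hence every settled position lies in $ij$ or in $S\bigtriangleup P$, and the lemma follows.

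Together with Section 2 this gives

$$g(n,n)=\tbinom n2,\qquad\text{and}\qquad n-2\leqslant\ell(n,m)\leqslant n\quad\text{for}\quad\tbinom n2\leqslant m<n(n-1)\,.$$

## 4. Inference from subexponentially many couples

**Theorem 1.** *If $m=m(n)$ satisfies $m\geqslant4n^2$ and $\ln m=o(n)$, then*

$$\ell(n,m)=n-(2+o(1))\sqrt{n\ln\frac{m}{n^{3/2}}}\,.$$

For example, from $n^c$ couples, with $c>2$ fixed, the shortest inference has length $n-(1+o(1))\sqrt{(4c-6)\,n\ln n}$.

Throughout the proof $n$ is large and $\lambda=\ln(m/n^{3/2})$. Note that $\ln n\leqslant2\lambda$, $\ln m\leqslant4\lambda$ and $\lambda=o(n)$.

*The lower bound.* We use a two-level version of the alteration argument for transversals of hypergraphs [2]. Fix $\varepsilon>0$ and put $p=\sqrt{\lambda/n}$. Suppose that $|\mathcal L|\leqslant m$ and $\mathcal L^{(t)}=\mathcal R(\widehat n)$ for some $t\leqslant n-2(1+\varepsilon)pn$. The *hole* of $(ij|K)$ is $\widehat n-ijK$. Call a couple of $\mathcal L$ *wide* if its hole has at least $(1+\varepsilon)pn$ elements.

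Choose random sets $S_0\subseteq S_1$. Independently of the other elements, each element belongs to $S_0$ with probability $p$ and to $S_1$ with probability $5p$. The probability that $S_1$ misses the hole of some wide couple is at most $me^{-5\lambda}=o(1)$.

Call a wide couple $(ij|K)$ *dangerous* if $ij\subseteq S_1$ and its hole misses $S_0$. The expected number of dangerous couples is at most

$$25p^2m\,e^{-(1+\varepsilon)\lambda}=25\sqrt n\,\lambda e^{-\varepsilon\lambda}=o(pn)\,.$$

We can therefore fix $S_0$ and $S_1$ such that $|S_0|=(1+o(1))pn$, there are $o(pn)$ dangerous couples, and $S_1$ meets the hole of every wide couple.

For each dangerous couple, add to $S_0$ an element of $S_1$ from its hole. The resulting set $S$ satisfies $S_0\subseteq S\subseteq S_1$ and $2\leqslant|S|\leqslant(1+\varepsilon)pn$. The couple that Lemma 1 supplies for $S$ is wide, has its stars in $S_1$, and has a hole disjoint from $S$. It is thus dangerous, so its hole meets $S$ by construction. This contradiction proves the lower bound.

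*The upper bound.* Fix $0<\delta\leqslant\frac13$, and put $\theta=1-\delta$ and $r=\lfloor2\theta^3\sqrt{n\lambda}\rfloor-1$. We construct linear orders whose vines contain at most $m/2$ couples altogether. For every $S$ with $2\leqslant|S|\leqslant n/2+1$, one of the orders will satisfy

$$|S\cap P|+|\widehat n-SP|\geqslant r\tag{2}$$

for all initial segments $P$ that omit the last element of $S$.

The left side of (2) equals $n-|S\bigtriangleup P|$. By Lemma 2, these vines and their duals then generate $\mathcal R(\widehat n)$ within $n-r+4$ steps. Since $\delta$ is arbitrary, this suffices.

Split $\widehat n$ into two halves, as equal as possible, then split both halves, and so on. Stop at a depth $h$ where all parts have sizes between $r/\delta$ and $3r/\delta$. Call these parts *windows*. Each has at most $\delta n$ elements, because $r=o(n)$.

A window $W$ determines a chain of parts $\widehat n=Q_0\supset Q_1\supset\dots\supset Q_h=W$. List first $Q_0-Q_1$, then $Q_1-Q_2$, and so on, each in its natural order. Finish with $W$ in a uniformly random order. Do this $M=\lceil e^{\theta\lambda}\rceil$ times for every window, independently.

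The vines of these orders overlap heavily. A couple whose earlier star lies in $Q_{x-1}-Q_x$ is determined by $Q_x$ and its two stars. There are $2^x$ choices of $Q_x$, and each admits

$$\binom{|Q_{x-1}|}2-\binom{|Q_x|}2=\big(\tfrac32+o(1)\big)\frac{n^2}{4^x}$$

pairs of stars, uniformly in $x$. Summing over $x\geqslant1$ gives at most $(\frac32+o(1))n^2$ couples. The remaining couples number at most

$$M\sum_W|W|^2\leqslant3Mnr/\delta=O\big(n^{3/2}\sqrt\lambda\,e^{\theta\lambda}\big)=o(m)\,.$$

As $m\geqslant4n^2$, the total is at most $m/2$.

Now let $S$ be given and put $s=|S|$. Descend from $\widehat n$, always into a half where the density of $S$ is not larger than in the other half. This leads to a window $W$ in which $X=S\cap W$ has at most $s|W|/n$ elements. Consider the orders belonging to $W$.

If $P$ misses $W$, then $|\widehat n-SP|\geqslant|W-X|\geqslant|W|/3\geqslant r$. If $P$ meets $W$, then it contains $\widehat n-W$, and $|S\cap P|\geqslant s-|X|\geqslant\theta s$. So (2) holds when $\theta s\geqslant r$.

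When $\theta s<r$, it is enough that the last $z=\lceil r-\theta s\rceil$ elements of the order avoid $X$, for then they lie outside $SP$. In this case

$$s\leqslant2r=o(n),\qquad z\leqslant r\leqslant\delta|W|,\qquad\theta sz\leqslant(r+1)^2/4\leqslant\theta^6n\lambda\,.$$

One random order of $W$ therefore succeeds with probability at least

$$\Big(1-\frac{|X|}{|W|-z}\Big)^z\geqslant\Big(1-\frac s{\theta n}\Big)^z\geqslant\exp\Big(-\frac{sz}{\theta^2n}\Big)\geqslant e^{-\theta^3\lambda}.$$

All $M$ orders fail with probability at most $\exp(-e^{(\theta-\theta^3)\lambda})$.

This event depends on $S$ only through $(W,s,X)$. Since $|X|\leqslant6r^2/(\delta n)=O(\lambda)$, there are $n^{O(\lambda)}=e^{O(\lambda^2)}$ such triples. By the union bound, some choice of the orders works for all $S$. Theorem 1 is proved.

## 5. Inference of a prescribed length

For $0\leqslant\tau\leqslant1$ let

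$$\gamma(\tau)=\frac{2^{1+\tau}\,\tau^\tau}{(1+\tau)^{1+\tau}}\,,$$

where $0^0=1$. This function decreases from 2 to 1.

**Theorem 2.** *Uniformly for integers $0\leqslant t\leqslant n$,*

$$\ln g(n,t)=n\ln\gamma(t/n)+O(\sqrt n\,\ln n)\,.$$

Thus inference in $n/2$ steps already requires $(32/27)^{n/2+o(n)}$ couples.

We use an identity and the standard estimate of a binomial coefficient:

$$\frac{\binom ns}{\binom{s+t}t}=\frac{\binom{n+t}{s+t}}{\binom{n+t}t}\,,\qquad\gamma(t/n)^n\leqslant\frac{2^{n+t}}{\binom{n+t}t}\leqslant(2n+1)\,\gamma(t/n)^n.\tag{3}$$

The lower bound is a sphere-covering count, as in [5]. Let $t\leqslant n-3$ and $s=\lceil(n-t)/2\rceil$. In Lemma 1, one couple serves at most $\binom{s+t}t$ sets of size $s$. Since $\binom{n+t}{s+t}$ is a central binomial coefficient, (3) yields

$$g(n,t)\geqslant\gamma(t/n)^n/(2n+1)\,.$$

For $t>n-3$ we have $n\ln\gamma(t/n)=O(1)$, and the lower bound is trivial.

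A single covering code does not give the upper bound, because Opponent can refuse every enlargement of the conditioning set. Prover will keep two plans and let Opponent decide which one advances.

Given $(ij|K)$, she chooses two queues of distinct elements: $j_1,\dots,j_p$ outside $ijK$, and $k_1,\dots,k_q$ inside $K$. Put $j_0=j$ and

$$V_{u,d}=j_0\dots j_uK-k_1\dots k_d\,,\qquad\alpha_{u,d}=(ij_u|V_{u,d}-j_u)\,,\qquad\beta_{u,d}=(ik_d|V_{u,d})\,,$$

the last for $d\geqslant1$. The play starts at $\alpha_{0,0}$.

* At $\alpha_{u,d}$ she points to the star $j_u$ and the digit $k_{d+1}$. The outcome is $\alpha_{u,d+1}$ or $\beta_{u,d+1}$.
* At $\beta_{u,d}$ she points to the star $k_d$ and the digit $j_{u+1}$. The outcome is $\alpha_{u+1,d}$ or $\beta_{u+1,d}$.

We call this the *queue strategy*. Each round advances one queue by one place. The strategy can be continued except at the couples $\alpha_{u,q}$ and $\beta_{p,d}$.

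Let $h=\lceil\sqrt n\,\rceil$ and $\rho=\lfloor t/h\rfloor\leqslant h$. We first obtain a code of radius $\rho$ on $h$ elements by the classical random covering argument [6]. For $0\leqslant s\leqslant h-\rho$ put $\mu_s=\binom hs/\binom{s+\rho}\rho$. A given $s$-set lies in none of $\lceil h\mu_s\rceil$ random $(s+\rho)$-sets with probability at most $e^{-h}$. Hence some choice covers all $s$-sets. The full set, chosen for $s=h-\rho$, also serves all larger sets. By (3), the resulting code has size at most

$$\kappa=(h+1)(2h+1)\,\gamma(\rho/h)^h.$$

Taking traces gives codes of at most this size on smaller ground sets.

Fix $i$ and $j$. Partition $\widehat n-ij$ into $h$ blocks of size at most $h$, and place such a code on each block. A subset of a block is *good* if it, or its complement in the block, belongs to the code. Every subset of a block can be made good by at most $\rho$ additions, and also by at most $\rho$ deletions.

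Put into $\mathcal L$ all couples $(ik|jV-k)$, $k\ne i$, for which $V\subseteq\widehat n-ij$ has a good trace on all blocks but at most one. After doing this for all $i$ and $j$,

$$|\mathcal L|\leqslant n^3\,h\,2^h(2\kappa)^h.\tag{4}$$

Starting at $(ij|K)$, Prover fills the first queue with additions that make the traces of $K$ good, block by block from the left. She fills the second with deletions that make them good, block by block from the right.

At any moment let $x$ be the largest number of leftmost blocks with no addition pending. Let $y$ be the largest number of rightmost blocks with no deletion pending. She stops as soon as $x+y\geqslant h-1$. Until then neither queue is exhausted.

If she stops at the outset, then $(ij|K)\in\mathcal L$. Otherwise let $x',y'$ be the values before the last round, so that $x'+y'\leqslant h-2$. All additions performed lie in the first $x'+1$ blocks, and all deletions in the last $y'+1$. No block has undergone both, so at most $h\rho\leqslant t$ rounds were played.

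Suppose the last round was an addition, the other case being symmetric. Then $y=y'$ and $x\geqslant h-1-y$. The first $h-1-y$ blocks have been made good by additions, and the last $y$ by deletions. The current couple therefore belongs to $\mathcal L$.

Thus $\mathcal L^{(t)}=\mathcal R(\widehat n)$, and (4) gives $\ln g(n,t)\leqslant h^2\ln\gamma(\rho/h)+O(\sqrt n\ln n)$. Here $h^2=n+O(\sqrt n)$ and $\rho/h=t/n+O(n^{-1/2})$. A change of the argument by $O(n^{-1/2})$ changes $\ln\gamma$ by $O(n^{-1/2}\ln n)$. This completes the proof.

## 6. Shortest global inference

For disjoint $I,J,K$, let $(I,J|K)_\star$ be the set of couples $(ij|L)$ with $i\in I$, $j\in J$ and $K\subseteq L\subseteq IJK-ij$. A *global* step [8] adds $(I,JK|L)_\star$ whenever $(I,J|KL)_\star$ and $(I,K|L)_\star$ are already present. Define $\mathcal L^{(t)\star}$, $s^\star_{\mathcal L}$, $g^\star$ and $\ell^\star$ with global steps in place of local ones.

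**Theorem 3.** *For every $t\geqslant0$,*

$$\tfrac14\,2^{n/2^t}\leqslant g^\star(n,t)\leqslant n^2\,2^{n/2^t}.$$

*Consequently $\ell^\star(n,m)=\log_2n-\log_2\log_2m+O(1)$ for $n^3\leqslant m\leqslant2^n$.*

For the upper bound, split $\widehat n-i$ into $2^t$ nearly equal blocks $J_x$, possibly empty. Take the sets $(i,J_x|J_1\dots J_{x-1})_\star$ for all $x$ and $i$. Each has $|J_x|2^{|J_x|-1}$ couples, so the total is at most $n^22^{n/2^t}$. A global step merges neighbouring blocks. After $t$ steps, $(i,\widehat n-i|\emptyset)_\star$ is present for every $i$.

The lower bound rests on an inequality for families $\mathcal A,\mathcal B$ of subsets of a finite set. Let $\mathcal A\circ\mathcal B$ be the union of the intervals $[X,Z]$ over all $X\subseteq Y\subseteq Z$ with $[X,Y]\subseteq\mathcal A$ and $[Y,Z]\subseteq\mathcal B$.

**Lemma 3.** $|\mathcal A\circ\mathcal B|\leqslant|\mathcal A|\,|\mathcal B|$.

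The proof removes one element at a time, in the manner of the four functions theorem [1]. The empty ground set is trivial. Observe that $V\in\mathcal A\circ\mathcal B$ if and only if some $Y$ satisfies $[V\cap Y,Y]\subseteq\mathcal A$ and $[Y,VY]\subseteq\mathcal B$.

Fix an element $e$. Let $\mathcal A_0$ consist of the members of $\mathcal A$ without $e$, and $\mathcal A_1$ of the members with $e$, after $e$ is deleted. Define $\mathcal B_0,\mathcal B_1$ likewise. According as $e$ lies in neither of $V$ and $Y$, in both, only in $Y$, or only in $V$, the set $V-e$ belongs to

$$\mathcal A_0\circ\mathcal B_0,\qquad\mathcal A_1\circ\mathcal B_1,\qquad(\mathcal A_0\cap\mathcal A_1)\circ\mathcal B_1,\qquad\text{or}\qquad\mathcal A_0\circ(\mathcal B_0\cap\mathcal B_1)\,.$$

Write $a_0,a_1,a$ for the sizes of $\mathcal A_0,\mathcal A_1,\mathcal A_0\cap\mathcal A_1$, and similarly $b_0,b_1,b$. By induction,

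$$|\mathcal A\circ\mathcal B|\leqslant a_0b_0+a_1b_1+ab_1+a_0b\,.$$

From $(a_0-a)(b_1-b)\geqslant0$ we get $ab_1+a_0b\leqslant a_0b_1+ab\leqslant a_0b_1+a_1b_0$. This proves the lemma.

Now let $\mathcal S(\mathcal L)$ be the union of the four-element intervals $[K,ijK]$ over $(ij|K)\in\mathcal L$. An instance of the global rule adds nothing unless $I,J,K$ are all nonempty. In that case its premises place $[L,KL]$ and $[KL,IJKL]$ inside $\mathcal S(\mathcal L)$, and its conclusion contributes $[L,IJKL]$. Since also $\mathcal A\subseteq\mathcal A\circ\mathcal A$ for every family $\mathcal A$,

$$\mathcal S(\mathcal L^{(1)\star})\subseteq\mathcal S(\mathcal L)\circ\mathcal S(\mathcal L)\,.$$

So a global step at most squares $|\mathcal S(\mathcal L)|$. If $\mathcal L^{(t)\star}=\mathcal R(\widehat n)$, then $2^n\leqslant(4|\mathcal L|)^{2^t}$, as claimed.

## 7. Acceleration by global inference

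In this section the generated semigraphoid is arbitrary.

**Theorem 4.** *Every $\mathcal L\subseteq\mathcal R(\widehat n)$ that is not a semigraphoid satisfies*

$$s_{\mathcal L}/s^\star_{\mathcal L}\leqslant\min\big\{\,n-2,\ \ 2(n-\log_2s_{\mathcal L})+O(\log n)\,\big\}.$$

*For every integer $1\leqslant a\leqslant n-2$ there is $\mathcal L$ with $s_{\mathcal L}\geqslant2^{n-a}/(4n)$ and $s_{\mathcal L}/s^\star_{\mathcal L}\geqslant a$.*

Hence an acceleration of $(1-o(1))n$ can be sustained over any subexponential length, while inferences of length $2^{n-o(n)}$ admit only $o(n)$.

Consider a global step that adds $\Delta\geqslant1$ couples to a set $\mathcal M$. Let $(ij|M)\in(I,JK|L)_\star$ be one of them, where $i\in I$ and both premises lie in $\mathcal M$. Duality commutes with the global step and interchanges the roles of $J$ and $K$, so we may assume $j\in K$.

Play the queue strategy with additions $K-jM$ and deletions $J\cap M$, in any orders. The play stays in $(I,JK|L)_\star$. The couples $\alpha_{u,q}$ lie in $(I,K|L)_\star$, and the couples $\beta_{p,d}$ lie in $(I,J|KL)_\star$. So Prover reaches $\mathcal M$ within $p+q\leqslant n-2$ rounds. This gives $s_{\mathcal L}\leqslant(n-2)s^\star_{\mathcal L}$.

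Next take the least $h$ with $\binom{2h}h>2n\Delta$, so that $4h\leqslant2\log_2\Delta+O(\log n)$. Mark the points $(h,d)$ if $p\geqslant2h$, and the points $(u,h)$ if $q\geqslant2h$. At most $n$ points are marked. A play of $4h$ rounds advances some queue at least $2h$ times, so it passes through a marked point.

Order both queues at random. At a marked point, $V_{u,d}$ is uniformly distributed over $\binom pu\binom qd\geqslant\binom{2h}h$ sets. At most $2\Delta$ sets $V$ have some $(ik|V-k)$ among the $\Delta$ new couples. By the union bound, there are orders for which no marked point carries such a set. Then $(ij|M)\in\mathcal M^{(4h)}$.

Apply this to each of the $s^\star_{\mathcal L}$ global steps. The numbers $\Delta$ sum to at most $n^22^n$, so concavity of the logarithm yields

$$s_{\mathcal L}/s^\star_{\mathcal L}\leqslant2\log_2\big(n^22^n/s^\star_{\mathcal L}\big)+O(\log n)\,.$$

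The first assertion follows, because $s^\star_{\mathcal L}\geqslant s_{\mathcal L}/n$.

For the second assertion we steer the inference along a long path in a cube, a device familiar from bootstrap percolation [7]. Fix an element $i$ and an $a$-set $Z$ not containing it. Among the other elements choose $2c+1\geqslant n-a-2$.

Mütze [9] proved that the inclusion graph on the $c$-subsets and $(c+1)$-subsets of a $(2c+1)$-set has a Hamilton cycle for $c\geqslant1$. For $c=0$ the graph is a single edge. In either case it contains a path

$$V_0\subset V_1\supset V_2\subset\cdots V_T\,,\qquad T\geqslant\tbinom{2c+1}c\geqslant2^{n-a}/(4n)\,.$$

Let $U_x=V_{x-1}\cap V_x$, and let $k_x$ be the element in which $V_{x-1}$ and $V_x$ differ. Put

$$\mathcal L=(i,Z|V_0)_\star\cup\{(ik_x|U_xZ)\,;\ x\text{ odd}\}\cup\{(ik_x|U_x)\,;\ x\text{ even}\},\qquad\mathcal K=\bigcup_x(i,k_xZ|U_x)_\star\,,$$

where $1\leqslant x\leqslant T$.

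All these couples involve $i$. View $(ik|V)$ as the cube edge from $V$ to $kV$. Then (1) infers one rising two-edge path of a square from the other. The set $\mathcal K$ is the edge set of the product of our path with the cube $2^Z$. Our path uses only two levels, so every rising two-edge path in $\mathcal K$ lies on a square of this product. Hence $\mathcal K$ is a semigraphoid. By induction $(i,k_xZ|U_x)_\star\subseteq\mathcal L^{(x)\star}$. So $\mathcal L$ generates $\mathcal K$ and $s^\star_{\mathcal L}\leqslant T$.

Define $\varphi=0$ on $\mathcal L$. On the rest of $\mathcal K$ put, for $z\in Z$ and $Y\subseteq Z-z$,

$$\begin{aligned}\varphi(iz|V_xY)&=\varphi(ik_x|U_xY)=xa-|Y|&&\text{for $x$ odd},\\ \varphi(iz|V_xY)&=\varphi(ik_x|U_xYz)=(x-1)a+|Y|+1&&\text{for $x$ even}.\end{aligned}$$

In a square with both directions in $Z$, the two rising paths carry the same values.

In a square with directions $k_x$ and $z$, one rising path is a displayed pair. On the other path the maximum of $\varphi$ is smaller by exactly one. It is attained at the edge in direction $k_x$, unless that edge lies in $\mathcal L$. In that case it is attained at $(iz|V_{x-1}Y)$, with value $(x-1)a$.

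By induction $\varphi\leqslant t$ on $\mathcal L^{(t)}$. The maximum of $\varphi$ on $\mathcal K$ is $aT$, so $s_{\mathcal L}\geqslant aT$. This proves the theorem.

The two bounds of Theorem 4 leave a gap of a factor of two.

Open problem. *For fixed $0<\alpha<1$, what is the asymptotics of the largest ratio $s_{\mathcal L}/s^\star_{\mathcal L}$ subject to $s_{\mathcal L}\geqslant2^{(1-\alpha)n}$?*

## 8. Graphoids and their duals

Graphoid inference uses, along with (1), the rule

$$(ij|kL),\ (ik|jL)\ \vdash\ (ij|L),\ (ik|L)\,.\tag{5}$$

*Theorems 1 and 2 hold unchanged for graphoid inference.* An additional rule preserves the upper bounds, and the lower bounds use only Lemma 1. If Prover invokes (5) at $(ij|L)$, Opponent answers with $(ij|kL)$. Since $S\subseteq ijL$, this flips a digit outside $S$, so the proof of Lemma 1 still applies. By duality, the same holds when (1) is combined with the converse of (5).

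The lower bounds fail when (5) and its converse are both admitted. The $n(n-1)$ couples $(ij|\emptyset)$ and $(ij|\widehat n-ij)$ then generate $\mathcal R(\widehat n)$ within $\lfloor(n-2)/2\rfloor$ steps, filling one level from each end per step. With only one of the two rules added, the same speed requires $(32/27)^{n/2+o(n)}$ couples.
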